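# Trading Non-Linearity for Noise in POMDP-based Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many planners for robots with uncertain motion and sensing replace the robot by the linearized model of an extended Kalman filter. Guarantees for general rewards charge the distance between the two models at every step, so they say little about long missions or rare collisions. We show that this error can be removed almost entirely at the price of slightly more noise. We consider analytic robots with a stable filter whose non-linear dynamics act in directions that the actuators can reach. For these robots we construct a randomized interface that can be placed between the robot and any planner. It makes the robot behave like its linearized model with the noise variance inflated by a factor $1+\eta$. If the non-linearity at the scale of the noise is $\psi$ and $\eta\gg\psi^{2/3}$, the total variation error per step falls from order $\psi$ to $\eta^{\Omega(\eta^3/\psi^2)}$. The linearized model can imitate the robot in the same way. Hence planning with the linearized model is optimal up to a small change of the noise level and a small actuator margin, for arbitrary obstacles and exponentially long horizons. A matching lower bound shows that the exponent is optimal up to a constant factor.

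## I. Introduction

A robot that moves among obstacles has to rely on imperfect actuators and imperfect measurements. The Partially Observable Markov Decision Process (POMDP) [1] describes this problem exactly. Solving it is expensive, especially when each simulation of the dynamics requires numerical integration. Many practical planners therefore linearize the dynamics and the sensor [2], [3].

Hoerger, Kurniawati and Elfes [4] asked how weak the non-linearity must be for this to be justified. They introduced the Statistical-distance-based Non-linearity Measure (SNM) $\Psi$, the sum of the worst-case total variation distances between the true and the linearized transition and observation models. For rewards bounded by $R_m$ and discount factor $\gamma$, they proved that linearization loses at most
$$4\gamma R_m\Psi/(1-\gamma)^2. \tag{1}$$
This bound is informative only for effective horizons below about $1/\Psi$. They note that it gives only a sufficient condition, and they ask for a better measure and a tighter bound.

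This paper answers their question for a large class of robots by changing how a plan is executed. An *interface* adds small random offsets to the commands and the sensor readings. It does not depend on the planner, the obstacles or the horizon. With $\psi$ denoting the non-linearity at the scale of the noise, our results in fixed dimension are as follows.

1. **Equivalence.** With the interface, the robot reproduces the trajectory distribution of its linearized model at $1+\eta$ times the noise variance. Once $\eta$ exceeds a constant multiple of $\psi^{2/3}$, the error per step is $\eta^{\Omega(\eta^3/\psi^2)}$. The same holds with the two models exchanged (Theorem 2).
2. **Planning.** An optimal strategy for the linearized model, executed through the interface, matches the optimal POMDP policy for a robot with $(1+\eta)^2$ times the noise variance. In this comparison, the exponentially small error replaces $\Psi$ in (1) (Corollary 5).
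3. **Sharpness.** In the worst case, the longest horizon $H$ for which the equivalence is possible satisfies $\log H=\Theta(\psi^{-2}\eta^3\log(1/\eta))$. For $\eta\lesssim\psi^{2/3}$ it is only polynomial in $1/\psi$ (Theorem 6).

The difficulty is that the linearization error depends on the estimation error, which the robot does not know. We use the fact that a controller which injects a small part of the noise itself knows that part. It therefore holds a weak private measurement of the total noise. From such measurements the interface maintains a private Gaussian measurement of the estimation error. This is far too noisy to cancel the linearization error on any single run, but it suffices to cancel it in distribution.

## II. Background and Related Work

### A. Background

We consider a robot with known initial state $s_0$ and
$$s_{t+1}=f(s_t,a_t,u_{2t}),\qquad y_{t+1}=h(s_{t+1})+u_{2t+1}. \tag{2}$$
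The action $a_t$ lies in an arbitrary Borel set, and $f$ and $h$ are measurable. Each step consists of a motion *stage* $j=2t$ and a sensing stage $j=2t+1$. Let $N$ be the sum of the dimensions of $s_t$, $u_{2t}$ and $u_{2t+1}$.

At each stage $u_j=d_j+v_j$. The errors $v_j\sim\mathcal N(0,\kappa I)$ are independent, and $\kappa$ is the *noise level*. Other covariances are absorbed into $f$ and the units of $y$. The *offset* $d_j$ is chosen by the controller before the stage. For control noise, $f(s,a,u)=f_0(s,a+\sigma u)$, an offset changes the command by $\sigma d_j$. A sensing offset is added in software. We call this model $P_\kappa$.

A *strategy* chooses actions and offsets as measurable functions of past observations and a random seed. It is *$b$-bounded* if $|d_j|\le b$ always. A *policy* is a strategy with zero offsets, that is, an ordinary POMDP policy.

The extended Kalman filter (EKF) starts from $m_0=s_0$ and $\Sigma_0=0$. Let $\bar m=f(m_t,a_t,0)$. Let $f_s,f_u$ be the Jacobians of $f$ at $(m_t,a_t,0)$, and $h_s$ the Jacobian of $h$ at $\bar m$. Then
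$$\bar\Sigma=f_s\Sigma_tf_s^T+f_uf_u^T,\qquad K=\bar\Sigma h_s^T(h_s\bar\Sigma h_s^T+I)^{-1},$$
$$m_{t+1}=\bar m+K(y_{t+1}-h(\bar m)),\qquad \Sigma_{t+1}=(I-Kh_s)\bar\Sigma .$$
At noise level $\kappa$ the filter reports the covariance $\kappa\Sigma_t$, and its gains do not depend on $\kappa$. The *linearized model* $\widehat P_\kappa$ is
$$s_{t+1}=\bar m+f_s(s_t-m_t)+f_uu_{2t},\qquad y_{t+1}=h(\bar m)+h_s(s_{t+1}-\bar m)+u_{2t+1}. \tag{3}$$
Its coefficients are functions of the observed history. Under any policy, the exact belief in $\widehat P_\kappa$ is therefore $\mathcal N(m_t,\kappa\Sigma_t)$.

A *run* is the sequence of states, observations and actions up to time $H$. Its laws under a strategy $\pi$ are $P_\kappa[\pi]$ and $\widehat P_\kappa[\pi]$. A *task* is any measurable function from runs to $[0,1]$. An example is the indicator of reaching a goal before touching an obstacle of arbitrary shape.

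We write $D_{TV}$ for the total variation distance, with values in $[0,1]$. For a standard Gaussian vector $\xi\in\mathbb R^L$ we repeatedly use
$$\mathbb P(|\xi|>t)\le 2^{L/2}\exp(-t^2/4). \tag{4}$$

### B. Related Work on Linearization Errors

Most guarantees treat linearization as a perturbation of the model. Kara and Yüksel [5] study continuity of the value in the model. Demirci, Kara and Yüksel [6] give explicit bounds in total variation and Wasserstein distance, and show that their linear bounds for belief kernels cannot be improved in general. Lev-Yehudi et al. [7] use state-dependent distances, and Caduri Kalif and Indelman [8] tighten a model-error bound by robust planning. Del Moral and Gerber [9] obtain time-uniform error control for linearized Kalman filters. The methods in [10], [11] tighten chance constraints to cover the linearization error. These works bound or hedge against the error, whereas we cancel it.

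Deterministic cancellation by feedback or output injection requires restrictive geometric conditions [12], [13]. Dither has long been used to smooth a non-linearity by averaging [14]. We take the notion of an interface from hierarchical control [15], [16], where it keeps the outputs of two systems close in distance. Here we need closeness of the laws of entire runs.

Our single-stage tool builds on work in statistics. Adding imaginary Gaussian noise to obtain an unbiased estimator is classical [17]. Lou, Bresler and Pananjady [18] transform one scalar Gaussian observation into an approximate sample from a Gaussian with a non-linearly transformed mean, with a polylogarithmic increase in variance. This is the closest predecessor of Lemma 3. Splitting a Gaussian observation into independent ones is known as data fission [19]. A similar balance between a cubic term and diffusion determines the threshold for quantum-classical correspondence [20]. To our knowledge, the closed-loop construction under partial observation and the resulting equivalence of planning problems are new.

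## III. Equivalence of a Robot and Its Linearization

We make two assumptions.

**(A1) Matching.** There is a jointly measurable remainder $\rho(e,u)$, depending also on $(m,a)$, such that for all real $e,u$,
$$f(m+e,a,u)=f(m,a,0)+f_se+f_u\big(u+\rho(e,u)\big).$$

This holds whenever $f_u$ has full row rank. For example, it holds if a planning step consists of several noisy actuation intervals over which the linearization is controllable. It also holds for the Euler discretization of a fully actuated torque-controlled manipulator, whose remainder affects only the velocities.

For a sensing stage put $\rho(e,u)=h(\bar m+e)-h(\bar m)-h_se$. Let $e_j$ be the state minus the current EKF mean before stage $j$. Define the *effective noise* as
$$\omega_j=u_j+\rho_j(e_j,u_j)\ \text{ in }P,\qquad \omega_j=u_j\ \text{ in }\widehat P .$$
In both models,
$$e_0=0,\qquad e_{j+1}=F_je_j+G_j\omega_j, \tag{5}$$
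where $(F_j,G_j)=(f_s,f_u)$ for motion and $(F_j,G_j)=(I-Kh_s,-K)$ for sensing. Moreover, (2) is exactly (3) with $\omega_j$ in place of $u_j$. For a given strategy, the run is therefore *the same function of the seed and the effective noises in both models*.

**(A2) Stable filter.** There are $\Gamma>0$ and $\lambda\in(0,1)$ such that, along every history and for all $i<j$,
$$\|F_{j-1}\cdots F_{i+1}G_i\|\le\tfrac12\Gamma(1-\lambda)\lambda^{j-1-i}.$$

This is the usual exponential stability of a time-varying Kalman filter; see [21] for sufficient conditions. The robot itself may be unstable, and the sensor need not measure the whole state.

We call a map *real-holomorphic* if it is holomorphic and real at real points.

**Definition 1.** A robot satisfying (A1) and (A2) has *non-linearity at most $\psi$* if, at every stage of every history, the map $x=(x_1,x_2)\mapsto\rho_j(\Gamma x_1,x_2)$ has a real-holomorphic extension to the complex ball $|x|<1/\psi$ with norm at most $\psi|x|^2$.

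For example, take fixed dynamics and sensors with bounded holomorphic extensions, physical noise of size $\sigma$, and uniform constants in (A1) and (A2). Then $\Gamma=O(\sigma)$ and $\psi=O(\sigma)$. The measure plays the role of a local SNM: in the example of Section VI, the two transition kernels differ by order $\psi$ at typical states.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let the robot have non-linearity at most $\psi$. Let $\kappa\in[1,4]$, let $k\ge N^3$ be an integer, and suppose*
$$0<\eta\le c,\qquad \eta^3\ge Ck\psi^2 .$$
*Put $D=32\sqrt{k\eta\log(1/\eta)}$. Let $(P^0,P^1)$ be either $(P,\widehat P)$ or $(\widehat P,P)$. There is an interface $\mathcal I$ that turns every $b$-bounded strategy $\pi$, $b\le\sqrt k$, into a $(b+D)$-bounded strategy $\mathcal I\pi$ such that, for every $H$,*
$$D_{TV}\big(P^0_\kappa[\mathcal I\pi],\ P^1_{(1+\eta)\kappa}[\pi]\big)\le H\eta^k .$$

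We take $c$ small enough that $D\le\sqrt k$. The largest admissible $k$ gives the rate stated in the introduction. For fixed $k$, the offsets become small compared with the noise itself as $\eta\to0$.

The proof uses a lemma about a single stage. A *reading* of a vector $e$ with covariance $S$ is a random vector with law $\mathcal N(e,S)$.

**Lemma 3.** *There are universal constants $M\ge7$ and $\nu_0>0$ with the following property. Let $p,q\ge1$ and $k\ge(p+q)^3$ be integers, let $0<\nu\le\nu_0$, and put*
$$\tau=\frac1{1-\nu},\qquad R=20M\sqrt{k/\nu},\qquad B=\tfrac12\nu^{-1/4}\sqrt k .$$
*Let $\alpha$ be a real-holomorphic map from the ball of radius $R$ in $\mathbb C^{q+p}$ to $\mathbb C^p$, with $|\alpha|\le k/R$. Then there is a Markov kernel $\mathcal K_\alpha$ from $\mathbb R^q$ to the ball of radius $4\sqrt{k\nu\log(1/\nu)}$ in $\mathbb R^p$, depending measurably on $\alpha$, such that the following holds for every real $e$ with $|e|\le B$.*

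*Draw $z\sim\mathcal N(e,\nu^{-1}I)$, $d\sim\mathcal K_\alpha(z)$ and an independent $v\sim\mathcal N(0,I)$, and put $u=d+v$. Then the law of $u+\alpha(e,u)$ is within $\nu^{k/5}$ of $\mathcal N(0,\tau I)$ in total variation. Outcomes with $|u|>B$ are counted as failures in this bound.*

The kernel is not told $e$. The lemma is proved in Appendix A.

**Proof of Theorem 2.** Rescaling errors and noises, we may assume $\Gamma=\kappa=1$. This at most doubles $\psi$, and offsets grow by a factor of at most two when we scale back. Define $\nu$ by $1+\eta=1/(1-3\nu)$, so that $\eta/4\le\nu\le\eta/3$.

We apply Lemma 3 with $10k$ in place of $k$, always in total dimension at most $2N$. Its error is then $\nu^{2k}$. Let $\tau,R,B$ be the corresponding parameters. For $C$ large, the hypothesis gives
$$32\psi R^2\le 10k/R,\quad\text{and hence}\quad 32\psi R\le1. \tag{6}$$

*Change of variables.* Let $\rho^0,\rho^1$ be the remainders of $P^0,P^1$ at the current stage; one of them is zero. On the ball of radius $4R$ both are bounded by $16\psi R^2$. By Cauchy's estimate and (6), both are $\frac12$-Lipschitz on the ball of radius $3R$. For $|(e,u)|<2R$, the iteration $\beta\mapsto\rho^0(e,u)-\rho^1(e,u+\beta)$ started at zero therefore converges uniformly. Its limit is real-holomorphic, satisfies $|\beta|\le10k/R$, and obeys
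$$u+\rho^0(e,u)=w+\rho^1(e,w),\qquad w=u+\beta(e,u). \tag{7}$$
It thus suffices to give $w$ the law that $u_j$ has in $P^1_{1+\eta}$.

*The private reading.* The interface keeps a vector $z_j$, which it never shows to $\pi$. It is meant to be a reading of $e_j$ with covariance $S_j$, where $z_0=0$, $S_0=0$ and
$$S_{j+1}=\lambda^{-1}F_jS_jF_j^T+(\nu^{-1}+\tau)G_jG_j^T. \tag{8}$$
By (A2),
$$\|S_j\|\le\frac2\nu\cdot\frac{(1-\lambda)^2}4\sum_{i\ge0}\lambda^{i}=\frac{1-\lambda}{2\nu}. \tag{9}$$

A reading $z$ with covariance $S$ can be split without knowing its mean. Given weights $\lambda_i>0$ summing to one, draw independent $\xi_i\sim\mathcal N(0,S/\lambda_i)$. The vectors $z+\xi_i-\sum_l\lambda_l\xi_l$ are independent readings with covariances $S/\lambda_i$. We use the weights $\lambda,\frac{1-\lambda}2,\frac{1-\lambda}2$. By (9), adding independent noise raises the last two covariances to exactly $\nu^{-1}I$.

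> **Algorithm 1: one stage of the interface**
>
> 1. Obtain the offset $b_j$ requested by $\pi$. At a motion stage, also obtain its action and pass it on unchanged.
> 2. Split $z_j$ into $z^0,z^1,z^2$ with covariances $S_j/\lambda$, $\nu^{-1}I$, $\nu^{-1}I$.
> 3. Draw $\tilde w\sim\mathcal N(b_j,(1+\eta)I)$ and two conditionally independent readings $\zeta^1,\zeta^2$ of $\tilde w$, each with covariance $\nu^{-1}I$. Discard $\tilde w$.
> 4. Put $b'=b_j+\nu\tau(\zeta^1+\zeta^2-2b_j)$. If $|b'-b_j|>4\sqrt{k\eta\log(1/\nu)}$, reset $b'=b_j$.
> 5. With $\alpha(e,u)=\beta(e,b'+u)$, draw $d\sim\mathcal K_\alpha(z^1)$ and apply the offset $d_j=b'+d$. At a sensing stage, give the resulting $y$ to $\pi$ and to the EKF.
> 6. With $\alpha'((e,w),u)=-\rho^1(e,w)$, draw from $\mathcal K_{\alpha'}(z^2,\zeta^2)$ and add an independent $\mathcal N(0,I)$ vector. Call the result $\zeta^3$.
> 7. Put $z_{j+1}=F_jz^0+G_j(\zeta^1+\zeta^3)$.

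Since $|b'|\le R$ and (6) holds, both $\alpha$ and $\alpha'$ satisfy the hypotheses of Lemma 3. Also
$$|d_j-b_j|\le4\sqrt{k\eta\log(1/\nu)}+4\sqrt{10k\nu\log(1/\nu)}\le D/2,$$
which gives the bound on the offsets.

*Analysis of one stage.* Fix the seed of $\pi$ and $\omega_0,\dots,\omega_{j-1}$. They determine $e_j$, $b_j$, $S_j$ and all coefficients of the stage. Suppose that these $\omega_i$ have norm at most $B$, so that $|e_j|\le B/2$ by (A2). Suppose also that $z_j\sim\mathcal N(e_j,S_j)$.

Given $\zeta^1,\zeta^2$, the vector $\tilde w$ is Gaussian with precision $(1-3\nu)+2\nu=1/\tau$. Its mean is the value of $b'$ before the reset. That value differs from $b_j$ by a centered Gaussian with covariance at most $\eta I$. By (4), a reset has probability at most $\nu^{2k}$.

Now condition on $(\zeta^1,\zeta^2,z^0,z^2)$, which is independent of $z^1$. With $u=u_j-b'$, the variable in (7) is $w=b'+u+\alpha(e_j,u)$. By Lemma 3, its law is within $\nu^{2k}$ of $\mathcal N(b',\tau I)$. Hence
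$$(w,\zeta^1,\zeta^2,z^0,z^2)\quad\text{and}\quad(\tilde w,\zeta^1,\zeta^2,z^0,z^2)$$
have laws within $2\nu^{2k}$ of each other. The pair $(\omega_j,z_{j+1})$ is computed from the first tuple and fresh randomness. At a cost of $2\nu^{2k}$, we may therefore replace $w$ by $\tilde w$.

After this replacement, $\omega_j=\tilde w+\rho^1(e_j,\tilde w)$ has exactly its conditional law in $P^1_{1+\eta}$. By (4), for small $\nu$ we have $|\tilde w|\le B/2$ except with probability $\nu^{2k}$. On that event $|(e_j,\tilde w)|\le B$, and $|\omega_j|\le B/2+\psi B^2\le B$.

Given such a $\tilde w$, the vectors $z^0$, $\zeta^1$ and $(z^2,\zeta^2)$ are independent readings of $e_j$, $\tilde w$ and $(e_j,\tilde w)$. By Lemma 3, at a further cost of $\nu^{2k}$, we may replace $\zeta^3$ by an independent reading of $\rho^1(e_j,\tilde w)$ with covariance $\tau I$. Then $\zeta^1+\zeta^3$ is a reading of $\omega_j$. By (5) and (8), $z_{j+1}$ is a reading of $e_{j+1}$ with covariance $S_{j+1}$, conditionally on $\omega_j$. The total cost is at most $4\nu^{2k}$.

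*Summing over stages.* Let $Q_j$ be the following law on triples $(\text{seed},\omega_{<j},z_j)$. The first two entries are distributed as in $P^1_{1+\eta}$ under $\pi$, and given them, $z_j\sim\mathcal N(e_j,S_j)$. Let $Q'_j$ be the restriction of $Q_j$ to the event that $|\omega_i|\le B$ for all $i<j$.

Under $\mathcal I\pi$ in $P^0_1$, these triples form a Markov chain, with kernels $\mathcal T_j$. The analysis of one stage shows that
$$\|Q'_j\mathcal T_j-Q'_{j+1}\|_1\le 2\cdot4\nu^{2k}+\nu^{2k}.$$
Markov kernels do not increase the $L^1$ norm. After $2H$ stages, the actual law is thus within $18H\nu^{2k}\le H\eta^k$ of $Q'_{2H}$ in $L^1$. Since $Q'_{2H}\le Q_{2H}$, no event has actual probability exceeding its $Q_{2H}$-probability by more than $H\eta^k$. Finally, the run is the same function of the seed and the effective noises in both models. $\square$

## IV. Sampling the Offsets

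The purpose of linearization is to avoid evaluating the true dynamics, so the interface should not need many such evaluations. With a somewhat larger inflation, a constant number per executed stage suffices.

**Proposition 4.** *Let $(P^0,P^1)=(P,\widehat P)$, and assume in addition that $\eta^3\ge C'(k\log(1/\eta))^3\psi^2$ for a sufficiently large universal $C'$. Then Theorem 2 holds for an interface that uses, besides the EKF, random sampling and linear algebra, on average at most four evaluations of $(\rho_j,\partial_u\rho_j)$ at complex arguments per stage.*

The offsets are generated by rejection sampling. The sampler and the proof are in Appendix B.

## V. An Application to Planning

Fix a task. Let $V_\kappa(\pi)$ and $\widehat V_\kappa(\pi)$ be its expected values in $P_\kappa$ and $\widehat P_\kappa$. Let $V^*_\kappa$ be the supremum of $V_\kappa$ over all policies, which is the value that a general POMDP solver aims for. Below, $\mathcal I$ is the interface that runs on the true robot.

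**Corollary 5.** *Assume the hypotheses of Theorem 2 with $\kappa\in[1,2]$. Put $\kappa'=(1+\eta)\kappa$ and $\kappa''=(1+\eta)^2\kappa$.*

*(a) Every policy $\pi$ satisfies $|V_\kappa(\mathcal I\pi)-\widehat V_{\kappa'}(\pi)|\le H\eta^k$. Under $\mathcal I\pi$, the law of $s_t$ given the past actions and $y_1,\dots,y_t$ is within expected total variation distance $2t\eta^k$ of the EKF belief $\mathcal N(m_t,\kappa'\Sigma_t)$.*

*(b) If $\widehat\pi$ is $\varepsilon$-optimal for $\widehat P_{\kappa'}$ among $D$-bounded strategies, then $\mathcal I\widehat\pi$ is $2D$-bounded and*
$$V_\kappa(\mathcal I\widehat\pi)\ge V^*_{\kappa''}-2H\eta^k-\varepsilon .$$

*(c) If $\log\kappa$ is uniform on $[0,\log2]$, the mean of $V^*_\kappa-V^*_{\kappa''}$ is at most $3\eta$.*

**Proof.** Part (a) follows from Theorem 2, because the EKF is exact in $\widehat P_{\kappa'}$ and the expected distance between conditional laws is at most twice the distance between joint laws.

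For (b), let $\pi$ be any policy. Theorem 2 with $(P^0,P^1)=(\widehat P,P)$ gives a $D$-bounded strategy whose value in $\widehat P_{\kappa'}$ is at least $V_{\kappa''}(\pi)-H\eta^k$. Hence $\widehat V_{\kappa'}(\widehat\pi)\ge V^*_{\kappa''}-H\eta^k-\varepsilon$. Since $D\le\sqrt k$, the other direction of Theorem 2 applies to $\widehat\pi$.

For (c), $V^*_\kappa$ is continuous in $\kappa$ because the law of the noise is continuous in total variation. The integrals of the two terms with respect to $\log\kappa$ cancel except on two end intervals of length $2\log(1+\eta)$. The mean is therefore at most $2\log(1+\eta)/\log2\le3\eta$. $\square$

For discounted rewards bounded by $R_m$, possibly with terminal collisions, apply Theorem 2 at each time $t$ and sum $2R_m\gamma^t t\eta^k$. The error $2H\eta^k$ in (b) becomes
$$4\gamma R_m\,\eta^k/(1-\gamma)^2,$$
which is (1) with $\eta^k$ in place of $\Psi$.

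Parts (b) and (c) also give a comparison at equal noise levels. Take $k=N^3+\lceil\log H\rceil$ and $\eta=(Ck\psi^2)^{1/3}$, provided that this is at most $c$. Averaged over the noise level, the loss is then at most
$$\varepsilon+O\big(\psi^{2/3}(N^3+\log H)^{1/3}\big).$$
A per-step perturbation bound gives $O(\psi H)$ instead.

The optimization in (b) involves only the linearized model. There, offsets shift the belief mean by a known vector $\bar e$ and leave the covariance unchanged. For rewards that are sums over time steps, the problem is thus a fully observed decision process on $(m,\bar e,\Sigma)$. With terminal collisions, the equivalence still holds, but this finite-dimensional reduction need not.

## VI. A Matching Lower Bound

Consider the scalar robot with one action and no informative sensor,
$$s_{t+1}=\mu s_t^2+u_{2t},\qquad s_0=0,\qquad h=0 . \tag{10}$$
Its EKF mean stays at zero, and its linearized dynamics are $s_{t+1}=u_{2t}$. Assumption (A2) holds with $\lambda=\frac12$ and $\Gamma=8$, so its non-linearity is at most $\psi=64\mu$.

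**Theorem 6.** *There are universal constants $c,C>0$ with the following property. Let $0<\mu\le c$, $0\le\eta\le c$ and $\bar\eta=\max(\eta,\mu^{2/3})$. For every $H\ge(1/\bar\eta)^{C\bar\eta^3/\mu^2}$ there is a task for the robot (10) such that:*

- *the zero-offset policy has value at least $0.99$ in $\widehat P_{1+\eta}$;*
- *every strategy, even with unbounded offsets, has value at most $0.01$ in $P_1$.*

For $\eta\ge\mu^{2/3}$, this matches Theorem 2 up to the constant in the exponent. For smaller $\eta$, the failure occurs at a horizon polynomial in $1/\mu$. The proof rests on a lemma about two consecutive steps.

**Lemma 7.** *In the setting of Theorem 6, let $X,Y$ be independent $\mathcal N(0,1+\eta)$ variables, and let $\widehat Q$ be the law of $(X,Y-\mu X^2)$. Put $A=1200$, $k=\lceil4A^2\bar\eta^3/\mu^2\rceil$ and $\delta=\bar\eta^{12k}$. Then every mixture $Q$ of translates of $\mathcal N(0,I_2)$ satisfies $D_{TV}(Q,\widehat Q)>\delta$.*

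The lemma is proved in Appendix C.

**Proof of Theorem 6.** The densities of the mixtures form a convex subset of $L^1(\mathbb R^2)$. By Lemma 7 and the Hahn–Banach theorem, there is a measurable $g:\mathbb R^2\to[0,1]$ with $\mathbb E_Qg\le\mathbb E_{\widehat Q}g-\delta$ for every mixture $Q$.

Consider the pairs $(s_{2i+1},\,s_{2i+2}-\mu s_{2i+1}^2)$ for $0\le i<\lfloor H/2\rfloor$. Let the task be the indicator that the average of $g$ over these pairs exceeds $\mathbb E_{\widehat Q}g-\delta/2$. In $\widehat P_{1+\eta}$ with zero offsets, the pairs are independent with law $\widehat Q$.

In $P_1$, the offsets are independent of the motion errors, because $h=0$. Given all offsets and all earlier motion errors, each pair is a translate of $\mathcal N(0,I_2)$.

By the Azuma–Hoeffding inequality, the first value is at least $1-\exp(-\lfloor H/2\rfloor\delta^2/2)$, and the second is at most $\exp(-\lfloor H/2\rfloor\delta^2/2)$. It suffices that $H\ge22\delta^{-2}$, which holds for large $C$. $\square$

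## VII. Summary and Future Work

For the robots considered here, non-linearity can be exchanged for noise. An inflation slightly above $\psi^{2/3}$ makes a robot and its linearized model equivalent for all tasks over very long horizons. Both this threshold and the exponent of the horizon are optimal in the worst case.

The results have limits. They compare slightly different noise levels and require an actuator margin for the offsets. The constants are large, the dependence on dimension is probably not optimal, and we have not tested the interface experimentally. The assumptions exclude bouncing contacts, non-additive sensor noise, uncertain initial states, and unmatched dynamics such as the single-step car model of [4]. Extending the equivalence to these cases is the natural next question. It would also be useful to know when an informative sensor lowers the required inflation.

## Appendix

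### A. Proof of Lemma 3

Put $L=q+p$ and $r=M\sqrt k$, and assume $\nu\le\frac12$. Subscripts $1$ and $2$ denote the first $q$ and last $p$ coordinates. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^L$. We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau I)$, and $x\cdot x'$ for the bilinear product.

A quantity is *negligible* if its modulus is at most $\exp((C_1-c_1M^2)k)$, for absolute constants $c_1,C_1>0$ independent of $M$. We write $X\approx Y$ if $X-Y$ is negligible. By (4), Gaussian tails at radii of order $r$ are negligible, even after multiplication by $\exp(O(k))$. The constant $M$ is chosen large and is fixed in Step 4.

We use two standard facts.

**(F1)** Let $g$ be holomorphic near the disc $|t|\le3$. If $|g|\le B_0$ on the disc and $|g|\le\delta$ on $[-3,3]$, where $\delta\le1\le B_0$, then $|g(i)|\le B_0\sqrt\delta$. This is the two-constants theorem [22, §4.3] for the upper half-disc, whose diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $i$.

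**(F2)** Under the standard Gaussian measure, polynomials $g$ of degree at most $k$ satisfy $\|g\|_4\le3^{k/2}\|g\|_2$ [23, Ch. 5]. By Hölder's inequality, $\|g\|_2\le3^k\|g\|_1$.

**Step 1: Reduction to estimating a likelihood ratio.** Write $x=\sqrt\nu(e,u)$. For $|x|<10r$, that is $|(e,u)|<R/2$, Cauchy's estimate gives $\|\partial_u\alpha\|\le2k/R^2=\nu/(200M^2)$. On this ball define
$$\Lambda(x)=-\tau^{-1}\big(u\cdot\alpha+\tfrac12\alpha\cdot\alpha\big)+\operatorname{tr}\log(I+\partial_u\alpha),\qquad\Phi=\exp\Lambda .$$
Since $|u\cdot\alpha|\le k/2$, we have $|\Lambda|\le k$. Set $\Phi=0$ outside the ball. At real points of the ball,
$$\Phi(x)\varphi_\tau(u)=\varphi_\tau(u+\alpha)\det(I+\partial_u\alpha).$$
The map $\alpha(e,\cdot)$ is a contraction there, and $|\alpha|\le B/2$. A change of variables therefore gives the following.

$(*)$ For real $|x_1|\le5r$ and $B\le t\le r/\sqrt\nu$, the map $u\mapsto u+\alpha(e,u)$ sends the measure $\Phi\varphi_\tau1_{|u|\le t}\,du$ to the restriction of $\mathcal N(0,\tau I)$ to a set containing the ball of radius $t/2$.

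Suppose first that $d\sim\mathcal N(0,\nu\tau I)$ independently of $z$. Then $u\sim\mathcal N(0,\tau I)$, and given $u$,
$$\theta=(\sqrt\nu\,z,\ d/\sqrt\nu)\sim\mathcal N(x,I).$$
We will reweight this choice of $d$ by a bounded function $W(\theta)$. Define
$$\mathcal GW(x)=\int W(\theta)\varphi_1(\theta-x)\,d\theta,\qquad \Pi W(\theta_1)=\mathbb E\,W(\theta_1,\sqrt\tau\,\xi_2).$$
If $W\ge0$ and $\Pi W=1$, the reweighting is a Markov kernel from $z$ to $d$, under which $u$ has density $\mathcal GW(x)\varphi_\tau(u)$. We therefore want $\mathcal GW$ to be close to $\Phi$. Note that $\mathcal GW$ is entire, with $|\mathcal GW(x)|\le\exp(|x|^2/2)\|W\|_\infty$.

**Step 2: A positive estimator.** Let $W_0(\theta)=\mathbb E\,\Phi(\theta+i\xi)$. It is real by symmetry, and $|W_0|\le\exp(k)$. We claim that
$$W_0(\theta)\ge\exp(-3k)\quad\text{for }|\theta|\le3r. \tag{11}$$
For real $a$ with $|a|\le\sqrt k$, put
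$$J(a)=(2\pi)^{-L/2}\int_{|g|\le r}\exp\big(\tfrac12(a+ig)\cdot(a+ig)+\Lambda(\theta+a+ig)\big)\,dg .$$
Then $J(0)\approx W_0(\theta)$. On the integrand, $\nabla_a=-i\nabla_g$. The divergence theorem gives
$$|\nabla J(a)|\le r^{L-1}\exp(3k/2-r^2/2).$$
This is negligible, because $r^{L-1}\le\exp(L^2+r^2/4)$. Hence $J(a)\approx W_0(\theta)$.

At real points of norm at most $4r$, apply Cauchy's estimates on discs of radius $5r$. They give $|\nabla\Lambda|\le k/(5r)\le\sqrt k$ and $\|\nabla^2\Lambda\|\le\frac12$. They also show that, for an increment $ig$ with $|g|\le r$, the remainder $\varrho(g)$ of the second-order Taylor expansion satisfies $|\varrho(g)|\le k|g|^3/(100r^3)$.

By Brouwer's theorem there is a real $a$ with $|a|\le\sqrt k$ and $a=-\nabla\Lambda(\theta+a)$. For this $a$, the terms linear in $g$ cancel. With $T=I+\nabla^2\Lambda(\theta+a)$ and $g\sim\mathcal N(0,T^{-1})$,
$$J(a)=\exp\big(\tfrac12|a|^2+\Lambda(\theta+a)\big)(\det T)^{-1/2}\ \mathbb E\big[\exp\varrho(g);\,|g|\le r\big].$$
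Put $t_0=rk^{-1/3}$, so that $t_0^2\ge M^2L$. For $|g|\le t_0$ we have $\operatorname{Re}\exp\varrho\ge0.98$, and for $|g|\le r$ we have $|\varrho|\le|g|^2/16$. Since $T^{-1}\preceq2I$ and $M\ge7$,
$$\mathbb E\big[\exp(|g|^2/16);\,|g|>t_0\big]\le2^{L/2}\exp(-t_0^2/16)\le0.1 .$$
The expectation in $J(a)$ thus has real part at least $0.98\cdot0.9-0.1>\frac12$. Hence $\operatorname{Re}J(a)\ge2^{-1-L/2}\exp(-k)\ge\exp(-2k)$, which proves (11) for large $M$.

Let $W_1=W_0$ on the set $\{|\theta_1|\le2r,\ |\theta_2|\le2r\}$, and $W_1=1$ elsewhere. Then $\exp(-3k)\le W_1\le\exp(k)$.

**Step 3: Bias and normalization.** The law of $\xi'+i\xi$, restricted to $|\xi'+i\xi|\le r$, is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives
$$\mathbb E\,\Phi(x+\xi'+i\xi)\approx\Phi(x)\quad\text{for complex }|x|\le5r. \tag{12}$$
The same holds if only the last $p$ coordinates are perturbed.

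For real $|x|\le r$, it follows that $\mathcal GW_1(x)\approx\mathcal GW_0(x)\approx\Phi(x)$. Put $\Delta=\Phi-\mathcal GW_1$. For complex $|x|\le\sqrt k$, apply (F1) to $t\mapsto\Delta(\operatorname{Re}x+t\operatorname{Im}x)$, which is bounded by $2\exp(9k)$ for $|t|\le3$. This gives
$$\Delta(x)\approx0\quad\text{for complex }|x|\le\sqrt k. \tag{13}$$

Next we show that
$$\Pi W_1\approx1\quad\text{uniformly in }\theta_1. \tag{14}$$
Equality holds for $|\theta_1|>2r$. Otherwise, write $\sqrt\tau\,\xi_2$ in law as $X_2+\xi'_2$, with an independent $X_2\sim\mathcal N(0,\nu\tau I)$. By (12),
$$\Pi W_1(\theta_1)\approx\mathbb E\big[U(\theta_1+i\xi_1);\,|\xi_1|\le r\big],\qquad U(x_1)=\mathbb E\big[\Phi(x_1,X_2);\,|X_2|\le r\big].$$
The function $U$ is holomorphic and bounded by $\exp(k)$ for $|x_1|<9r$. By $(*)$, $U\approx1$ at real points with $|x_1|\le5r$. Applying (F1) to $t\mapsto U(\theta_1+t\xi_1)-1$ proves (14).

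**Step 4: Removing the low-order bias.** Let $\chi_\iota$ be the orthonormal Hermite polynomials, indexed by multi-indices. With inner products taken under the standard Gaussian measure,
$$\mathcal GW(x)=\sum_\iota\langle W,\chi_\iota\rangle\, x^\iota/\sqrt{\iota!}.$$
By (F2) and the Hahn–Banach theorem, for each $|\iota|\le k$ there is a Borel function $g_\iota$ with $|g_\iota|\le3^k$ that has the same inner products as $\chi_\iota$ with all polynomials of degree at most $k$. We fix these functions independently of $\alpha$.

Expand $\Delta=\sum_\iota c_\iota x^\iota/\sqrt{\iota!}$. For $|\iota|\le k$, Cauchy's estimate on the polydisc with radii $\sqrt{\iota_l}$ gives $|c_\iota|\le\sup_{|x|\le\sqrt k}|\Delta(x)|$. There are at most $2^{L+k}$ such indices. By (13) and (14), the functions
$$W_2=W_1+\sum_{|\iota|\le k}c_\iota g_\iota,\qquad W=W_2+1-\Pi W_2$$
differ negligibly from $W_1$, uniformly in $\theta$. Clearly $\Pi W=1$.

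Now fix $M$ so large that $W$ and $W_2$ take values in $[0,2\exp(k)]$, and that $|\Phi-\mathcal GW_2|\le1$ on the complex ball of radius $\sqrt k$. All Taylor coefficients of $\Phi-\mathcal GW_2$ up to degree $k$ vanish. The Schwarz lemma gives
$$|\Phi(x)-\mathcal GW_2(x)|\le\nu^{k/4}\quad\text{for }|x|\le\nu^{1/4}\sqrt k. \tag{15}$$

**Step 5: The kernel.** Use the weight $W$, and let $|e|\le B$. Then (15) applies whenever $|u|\le B$. For small $\nu_0$, (4) shows that $\mathcal N(0,\tau I)$ has mass at most $\nu^k$ outside the ball of radius $B/2$. We have
$$\mathcal GW(x)=\mathcal GW_2(x)+1-\int\mathcal GW_2(x_1,\sqrt\nu\,u')\varphi_\tau(u')\,du'.$$
By (15) and $(*)$, the integral is $1+O(\nu^{k/4})$. On $|u|\le B$, the density of $u$ is therefore $(\Phi+O(\nu^{k/4}))\varphi_\tau$. By $(*)$ again, the law of $u+\alpha(e,u)$, with failures included, is within $O(\nu^{k/4})$ of $\mathcal N(0,\tau I)$.

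Finally, replace $d$ by zero when $|d|>4\sqrt{k\nu\log(1/\nu)}$. By (4), this has probability at most $2\exp(k)\,2^{p/2}\nu^{2k}$. For small $\nu_0$, the total error is at most $\nu^{k/5}$. The kernel is built from integrals and Taylor coefficients of explicit functions of $\alpha$, so it depends measurably on $\alpha$. $\square$

### B. Proof of Proposition 4

Here $\rho^1=0$, so $\beta=\rho_j$, and line 6 of Algorithm 1 can draw $\zeta^3\sim\mathcal N(0,\tau I)$ directly. It remains to implement line 5.

Use the notation of Appendix A, but with $r=M'\sqrt{k\log(1/\nu)}$ and $R'=20r/\sqrt\nu$, where $M'$ is a large constant. For $C'$ large, the stronger hypothesis ensures that $\alpha$ is holomorphic on the ball of radius $R'$, with $|\alpha|\le4\psi R'^2\le1/R'$. Thus $|\Lambda|\le1$ for $|x|<10r$, and $0\le\operatorname{Re}\Phi\le3$ everywhere.

Repeatedly draw $d\sim\mathcal N(0,\nu\tau I)$ and $\xi$, and form $\theta=(\sqrt\nu z,d/\sqrt\nu)$. If $|\theta_1|,|\theta_2|\le2r$, accept $d$ with probability $\frac13\operatorname{Re}\Phi(\theta+i\xi)$. Otherwise accept with probability $\frac13$. The accepted $d$ has weight $W_1/\Pi W_1$, and the expected number of trials is $3/\Pi W_1$.

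Since now $|\Phi|\le3$, the argument of Step 3 gives $\Pi W_1=1+O(\epsilon)$ uniformly, and $\mathcal GW_1=\Phi+O(\epsilon)$ for real $|x|\le r$. Here $\epsilon=2^L\exp(-c_1r^2)$, which is at most $\nu^k$ for large $M'$. Hence $\mathcal G(W_1/\Pi W_1)=\Phi+O(\nu^k)$ on that ball. Applying $(*)$ and truncating $d$ as in Step 5 gives the conclusion of Lemma 3.

The expected number of trials is at most four. Each trial evaluates $\rho_j$ and $\partial_u\rho_j$ at no more than one point. $\square$

### C. Proof of Lemma 7

For small $c$, we have $\mu^2k\le5A^2\bar\eta^3\le\bar\eta$. Let $\xi$ be an independent standard Gaussian variable, and put
$$b=A\sqrt{k\bar\eta},\qquad\phi(x)=(1+x/b)^{2k},\qquad T(x_1,x_2)=(x_1^2-1)\,\mathbb E\,\phi(x_2+i\xi).$$
The function $T$ is a real polynomial. By the mean value property, its expectation under $\mathcal N((d_1,d_2),I_2)$ is $d_1^2\phi(d_2)\ge0$. We first show that its expectation under $\widehat Q$ is negative.

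Let $S=\sqrt\eta\,\xi-\mu X^2$. Then $\mathbb E_{\widehat Q}T=\mathbb E[(X^2-1)\phi(S)]$. Let $\mathbb E'$ denote expectation with the additional weight $X^2/(1+\eta)$. Gaussian integration by parts in $X$ gives
$$\mathbb E_{\widehat Q}T=\eta\,\mathbb E'\phi(S)-2\mu(1+\eta)\,\mathbb E'\phi'(S). \tag{16}$$
Under $\mathbb E'$, the variable $X^2/(1+\eta)$ is chi-squared with three degrees of freedom. In the corresponding $L^{2k}$ norm,
$$\|S\|_{2k}\le\sqrt{2k\bar\eta}+2\mu(4k+1)\le12\sqrt{k\bar\eta}=b/100 .$$
Put $Z=1+S/b$, so that $\mathbb E'Z^{2k}\ge0.99^{2k}$. Considering the cases $|S|\le b$ and $|S|>b$ separately shows that
$$Z^{2k-1}\ge\tfrac12Z^{2k}-\tfrac32(2S/b)^{2k}.$$
Hence $\mathbb E'Z^{2k-1}\ge\frac14\mathbb E'Z^{2k}$. The choice of $k$ gives $\mu k/b\ge2\bar\eta$. By (16),
$$\mathbb E_{\widehat Q}T\le(\eta-\mu k/b)\,\mathbb E'Z^{2k}\le-\bar\eta\,2^{-k}. \tag{17}$$

Now suppose that $D_{TV}(Q,\widehat Q)\le\delta$ for some mixture $Q$. Put $\ell=\log(1/\delta)=12k\log(1/\bar\eta)$. For small $c$ we have $\mu^2\ell\le1$.

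Except with probability $\delta$, both $|X|$ and $|Y|$ are at most $3\sqrt\ell$. So $\widehat Q$ has mass at most $\delta$ outside the square $[-12\sqrt\ell,12\sqrt\ell]^2$, and $Q$ has mass at most $2\delta$ there. A Gaussian centered outside the square has at least half of its mass outside it. The mixture therefore gives weight at most $4\delta$ to such centers. Moving them to the origin produces a mixture $Q'$ with
$$D_{TV}(Q',\widehat Q)\le5\delta,\qquad\mathbb E_{Q'}T\ge0 .$$

Under both $Q'$ and $\widehat Q$, each coordinate has $L^{8k}$ norm $O(\sqrt\ell)$. By the inequalities of Hölder and Minkowski, under both laws,
$$\|T\|_2\le C_2\ell\,\big(1+C_2\sqrt\ell/b\big)^{2k}\le\bar\eta^{-3k}$$
for an absolute constant $C_2$. The last step holds for small $c$, because $\ell/b^2=12\log(1/\bar\eta)/(A^2\bar\eta)$. Combining (17) with the Cauchy–Schwarz inequality gives
$$\bar\eta\,2^{-k}\le\int|T|\,d|Q'-\widehat Q|\le\sqrt2\,\bar\eta^{-3k}\sqrt{10\delta}=\sqrt{20}\,\bar\eta^{3k}.$$
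This is false for small $c$. $\square$
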